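\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\avg}{avg}

\title{On the Number of Experts a No-Regret Learner Must Keep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In prediction with expert advice, a learner with little memory cannot monitor all $n$ experts. The standard remedy is a pool: experts are admitted at random, watched for a while, and forgotten when evicted. Known algorithms of this kind reach regret of order $\sqrt T$ over $T$ adversarial rounds with a pool of polylogarithmic size.

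We determine how the pool has to grow with the horizon. With room for $K$ experts, the optimal regret exponent is $\frac12+2^{-\Theta(K)}$ for every fixed $n\ge 2K+2$. A pool of $O(\log\log T)$ experts, organized by doubly exponential lifespans, gives regret $\tilde O(\sqrt T)$ up to a factor quasi-polynomial in $n$. This guarantee requires $\Omega(\log\log T)$ experts, even with unlimited computation and unlimited storage of past observations.
\end{abstract}

\section{Introduction}

In the experts problem, a learner follows one of $n$ experts in each of $T$ rounds and tries to earn almost as much as the best of them. Multiplicative weights has regret $O(\sqrt{T\log n})$, but it keeps a record for every expert. Srinivas, Woodruff, Xu and Zhou \cite{swxz} asked what can be done with less memory.

The answers for worst-case reward sequences \cite{pz,acns,pr} share one design. The learner maintains a small \emph{pool}, adds randomly sampled experts to it, and forgets the experts it evicts. The difficulty is that the best expert may look mediocre for a long time, so the learner has to be patient with some experts while quickly screening others. Peng and Rubinstein \cite{pr} obtained regret $\tilde O(\sqrt{nT})$ with a pool of size $\polylog(nT)$, spread over logarithmically many time scales.

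Their result leaves the size of the pool undetermined. To our knowledge, there was no algorithm with $\sqrt T$-type regret and a pool of $o(\log T)$ experts for general $n$, and no argument ruling out a pool of constant size.

\bigskip
\noindent\fbox{\begin{minipage}{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}
\centering
How many experts must be kept at once for regret to grow like $\sqrt T$?
\end{minipage}}
\bigskip

We show that the answer is $\Theta(\log\log T)$.

\subsection{Summary of Results}

The idea we build on comes from a different problem. To minimize adaptive regret in convex optimization, Lu and Hazan \cite{lh} space the lifespans of restarted learners doubly exponentially, choosing the spacing by solving a regret recursion. This leaves only $O(\log\log T)$ time scales. We organize a pool in the same way. Two further results are needed: four experts per time scale are enough, and every pool learner must serve such a sequence of scales simultaneously.

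Let $R_K(n,T)$ be the minimax expected regret with a pool of size $K$, as defined in Section \ref{s:setting}.

\begin{theorem}\label{t:upper}
For all $K\ge1$ and $n,T\ge 2$,
$$R_K(n,T)\le 2^{O(\log^4 n)}\,(\log T)^4\; T^{\frac12+2^{-\lfloor K/4\rfloor}}.$$
In particular, $K=4\lceil\log\log T\rceil$ gives regret $2^{O(\log^4 n)}\sqrt T\log^4T$ for $T\ge3$.
\end{theorem}

\begin{theorem}\label{t:lower}
If $T\ge 8$, $K\le\log T$ and $n\ge 2K+2$, then
$$R_K(n,T)\ge \frac{T^{\frac12+7^{-K-1}}}{2000\cdot 2^{K}\sqrt{\ln T}}.$$
\end{theorem}

Thus no pool of constant size has regret $f(n)T^{1/2+o(1)}$ for all $n$, whatever the function $f$. Substituting into the two theorems also gives the following.

\begin{corollary}
Let $2\log\log T+2\le n\le \exp((\ln T)^{1/5})$. As $T\to\infty$, the least $K$ with $R_K(n,T)\le\sqrt T\exp((\ln T)^{0.9})$ is $\Theta(\log\log T)$.
\end{corollary}

A slightly larger pool makes the dependence on $n$ polynomial (Theorem \ref{t:poly}). Table \ref{tab} compares the bounds. Our improvement is in the pool size, and we do not match the factor $\sqrt n$ of \cite{pr}.

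\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Source & Regret & Experts kept\\
\hline
\cite{pz} & $\tilde O(n^2T^{2/(2+\gamma)})$ & $\tilde O(n^\gamma)$\\
\cite{acns} & $\tilde O(n^2T^{1/(1+\gamma)})$ & $\tilde O(n^\gamma)$\\
\cite{pr} & $\tilde O(\sqrt{nT})$ & $\polylog(nT)$\\
\hline
Theorem \ref{t:upper} & $2^{O(\log^4n)}\,\tilde O(\sqrt T)$ & $O(\log\log T)$\\
Theorem \ref{t:poly} & $n^{O(1/\gamma)}\,\tilde O(\sqrt T)$ & $O_\gamma(\log^\gamma n\cdot\log\log T)$\\
Theorem \ref{t:lower} & $\Omega\big(2^{-K}T^{1/2+7^{-K-1}}/\sqrt{\log T}\big)$ & $K$\\
\hline
\end{tabular}
\caption{Regret and pool size against an oblivious adversary. Here $\gamma\in(0,1]$ is arbitrary, and $\tilde O$ hides factors polylogarithmic in $nT$.}\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{Experts with bounded memory.}
The closest works are \cite{pz,pr}. From Peng and Zhang \cite{pz} we take the argument that asks what would happen if the best expert were sampled now, and the use of one learner to shrink the reward range seen by another. Our appendix also uses their rule that only older experts cause evictions. The recursion in Section \ref{s:ladder} is the bootstrapping described in \cite[Section 2.1]{pr}, whose levels each hold polylogarithmically many experts. The constant-size level and the lower bound are our main additions.

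\paragraph{Limited observation.}
Observing few experts is different from keeping few. With a record for every expert, one observation per round suffices \cite{exp3}. Braverman et al.\ \cite{bgwwz} use two observations per round and polylogarithmic memory, and \cite{subs} studies learners with few subscriptions. Xu and Zhao \cite{xz} save memory by grouping experts according to their indices. For stochastic rewards, constant space is known to be enough for regret within logarithmic factors of optimal \cite{lpsy}.

\paragraph{A single slot.}
A pool of size one is close to the hidden bandit problem of Feige, Koren and Tennenholtz \cite{fkt}, where the optimal regret is $T/\polylog T$. Lemma \ref{l:one} uses a multiplicative version of their observation, related to work of Drucker \cite{dr}, that a sequence looks steady at most time scales. Games that pay the best of a few chosen experts were studied, without memory limits, in \cite{hints}.

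\paragraph{Doubly exponential schedules.}
The lifespans of \cite{lh} thin out the geometric ones of \cite{hs}, and are counted upward from a constant. Ours are counted downward from the horizon, like the grids used for stochastic problems with few switches or batches \cite{cds,prcs}. In those problems the phases run one after another. Here all scales run at once.

\subsection{Paper Outline}
Section \ref{s:setting} gives the model. Section \ref{s:four} handles one time scale with four experts, and Section \ref{s:ladder} combines the scales to prove Theorem \ref{t:upper}. Section \ref{s:lower} proves Theorem \ref{t:lower}. Section \ref{s:poly} improves the dependence on $n$.

\section{Setting}\label{s:setting}

Before the game, an adversary fixes a table of rewards $r_t(i)\in[0,1]$ for rounds $t\le T$ and experts $i\le n$. We write $\log$ for $\log_2$ and $x_+$ for $\max\{x,0\}$.

\begin{definition}
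A \emph{pool learner} has $K$ slots, initially empty. Before each round it may, for each slot, keep the occupant, empty the slot, or refill it with a \emph{draw}. A draw is an independent uniformly random expert whose index is not disclosed. The learner then follows the expert $i_t$ in one occupied slot, and observes the rewards in all occupied slots. It knows $n$ and $T$, may randomize, and may remember everything it has observed.
\end{definition}

Hiding the indices is how we express that evicted experts are forgotten: they cannot be called back or looked up by name. The regret is $\max_i\sum_t r_t(i)-\sum_t r_t(i_t)$, and $R_K(n,T)$ is the infimum over learners of its worst-case expectation.

We also use an auxiliary \emph{best-of-pool game}. It has the same rules, except that the player earns the largest reward among the occupied slots, or zero if there are none. We call its players \emph{strategies} and its rounds \emph{steps}. A strategy has \emph{error $\epsilon$ on horizon $N$} if, for every table of $N$ steps and every $i$, its expected average reward is at least $\avg_b r_b(i)-\epsilon$.

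We use four standard facts.
\begin{enumerate}
\item[(F1)] If $X_b\in[0,1]$ have conditional means $\mu_b$ given the past, then with probability at least $1-e^{-\Lambda}$ every prefix satisfies $\sum\mu_b\le2(\sum X_b+\Lambda)$. This is Ville's inequality for the supermartingale $\exp\sum(\mu_b/2-X_b)$.
\item[(F2)] If every point $s$ of a finite set is the left end of an interval $J_s$, then some pairwise disjoint intervals $J_s$ cover the set. To find them, repeatedly take the first uncovered point.
\item[(F3)] If each attempt succeeds with conditional probability at least $\pi$, then the number of attempts, up to and including the first success, has mean at most $1/\pi$. It exceeds an integer $u$ with probability at most $e^{-\pi u}$.
\item[(F4)] On $L$ rounds with at most $e^\Lambda$ options, randomized Hedge has regret at most $2\sqrt{\Lambda L}$ with probability at least $1-e^{-\Lambda}$ \cite[Corollary 4.2]{cbl}.
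\end{enumerate}
When subroutines are stacked, the input of each is determined without its own draws and coins. We condition on that input and treat it as a fixed table.

\section{A Constant-Size Pool for One Time Scale}\label{s:four}

In the best-of-pool game, four slots give regret that does not grow with the number of steps, apart from the confidence parameter.

\begin{theorem}\label{t:four}
For every $\Lambda\ge1$ there is a four-slot strategy whose regret on $N$ steps is at most $2^{O(\log^4n)}\Lambda^2$ with probability at least $1-(N+2n)e^{-\Lambda}$.
\end{theorem}

\subsection{Proof of Theorem \ref{t:four}}

The proof has three parts. One slot can collect a noticeable fraction of the best expert's reward. Using that slot to test an expert held in a second slot makes the error polynomially small in $n$. Two more slots then earn a surplus that cancels the error.

Put $\delta_0=1/(24n^2)$. Fix an integer $\lambda=O(\log n)$ large enough that
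$$\delta=2^{-\lambda}\quad\text{and}\quad\phi=\frac1{512(\lambda+1)}\qquad\text{satisfy}\qquad \frac{9\delta}{\phi^2}\le\delta_0 .$$
In particular $\delta\le1/n$.

\begin{lemma}\label{l:one}
There is a one-slot strategy with horizon $N_1=2^{O(\lambda^2)}$ whose expected average reward is at least $\phi\,(\avg_b r_b(i)-8\delta)$ for every $i$.
\end{lemma}

\begin{proof}
Let $Q=8/\delta$, $J=16\lambda$ and $N_1=Q^J$. Choose $j\in\{0,\dots,J-1\}$ and $\theta\in\{1,2^{-1},\dots,2^{-\lambda}\}$ uniformly and independently. Cut the horizon into blocks of $Q^j$ steps, and group the blocks into windows of $Q$. A block is a \emph{success} for an expert if its average reward there is at least $\theta$. Draw an expert at the start of each window. After each block, replace it by a new draw if fewer than a quarter of the blocks for which it has been held were successes.

Fix $i$, $j$ and a window. Let $m$ be the $(Q/2)$-th largest block average of $i$ in the window, and suppose $\theta\in(m/2,m]$. Call a block \emph{safe} if $i$, drawn at its start, would pass every test until the window ends. By (F2), the unsafe blocks are covered by disjoint intervals on which $i$ has success rate below $1/4$. Since $i$ has at least $Q/2$ successes, at least $Q/4$ blocks are safe.

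By (F3), the expected number of draws made at safe blocks is at most $n\le Q/8$. So in expectation at least $Q/8$ blocks begin without a draw. An expert held for $u$ blocks has at least $(u-1)/4$ successes in them. The expected average reward in the window is therefore at least $\theta/32\ge m/64$. If $m\ge\delta$, a suitable $\theta$ is chosen with probability $1/(\lambda+1)$. For every $m$, then, the strategy earns on average at least
\begin{equation}\label{e:median}
\frac{m-\delta}{64(\lambda+1)}
\end{equation}
in this window, in expectation.

It remains to compare medians with means. Let $y$ range over the block averages of $i$ in the window, and let $x$ be their mean. The inequality $\ln z\le z-1$ gives
$$D:=\avg(y\ln y)-x\ln x\ge\avg(\sqrt y-\sqrt x)^2.$$
At least half of the $y$ are at most $m$, so $m\le x/4$ implies $D\ge x/8$. Hence $x\le4m+8D$ always holds.

Let $\bar x=\avg_b r_b(i)$. We may assume $\bar x\ge\delta$. Average the last inequality over the windows of scale $j$, and sum over $j$. The terms $D$ telescope to $\avg_b(r_b(i)\ln r_b(i))-\bar x\ln\bar x\le\lambda\bar x$. Since $J=16\lambda$, the average of $m$ over scales and windows is at least $\bar x/8$. Substituting this in \eqref{e:median} proves the lemma.
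\end{proof}

\begin{algorithm}[t]
\caption{Improving a Two-Slot Strategy}\label{a:two}
\begin{algorithmic}[1]
\STATE Input: a two-slot strategy $\cS$ with error $\epsilon\in(0,1]$ on horizon $L$.
\STATE A block has $L$ steps and a period has $N_1$ blocks. Set $M=\delta^{-3}$ and $\theta=\phi\epsilon/2$.
\STATE Toss one fair coin.
\FOR{periods $p=1,\dots,M$}
\STATE If the coin is heads and no trial is running, start a trial with probability $\delta$ by drawing an expert $a$ into slot 1.
\IF{no trial is running}
\STATE Run $\cS$ afresh on each block, using both slots.
\ELSE
\STATE Keep $a$ in slot 1. In slot 2 run Lemma \ref{l:one} afresh, with blocks as steps and rewards $(\bar r_b(\cdot)-\bar r_b(a))_+$, where $\bar r_b$ is the block average. Let $z_p$ be its average reward.
\STATE End the trial if the average of $z$ over its periods exceeds $\theta$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

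Algorithm \ref{a:two} exploits a dichotomy. If the best expert is often beaten within blocks, restarting $\cS$ on each block already profits from this. If it is not, then a trial of the best expert is likely to last.

\begin{lemma}\label{l:two}
There is a two-slot strategy with error $\delta_0$ on a horizon $N_0=2^{O(\log^4n)}$.
\end{lemma}

\begin{proof}
We show that Algorithm \ref{a:two} has error at most $(1-\phi/8)\epsilon+\delta/\phi$. Fix $i$. Let $v_p\ge0$ be the average over the blocks $b$ of period $p$ of $\max_j\bar r_b(j)-\bar r_b(i)$, and let $\bar v=\avg_p v_p$. A period without a trial has expected average regret at most $\epsilon-v_p$ against $i$. On tails, the expected average regret is thus at most $\epsilon-\bar v$.

Now suppose heads, and let $d$ be the expected fraction of periods without a trial. In a trial period, Lemma \ref{l:one} shows that the average reward of $i$ exceeds that of $a$ by at most $\E[z_p\mid a,\text{past}]/\phi+8\delta$. A trial of $u$ periods has $\sum z_p\le\theta u+1$, and the expected number of trials is at most $\delta M$. The expected average regret on heads is therefore at most
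\begin{equation}\label{e:heads}
d\epsilon+(1-d)\frac\epsilon2+\frac\delta\phi+8\delta .
\end{equation}

Call $p$ safe if the average of $v$ on $[p,p']$ is at most $\theta$ for every $p'\ge p$. By (F2), at most $\bar vM/\theta$ periods are unsafe. When $a=i$ we have $z_p\le v_p$, so a trial of $i$ started at a safe period never ends. By (F3), the expected number of safe periods without a trial is at most $n/\delta\le\delta M$. Hence $d\le\bar v/\theta+\delta$.

Average the bounds for heads and tails. If $\bar v\ge\theta/2$, use $d\le1$ in \eqref{e:heads} to get at most $\epsilon-\theta/4+\delta/\phi$. Otherwise use $d\le1/2+\delta$ to get at most $7\epsilon/8+\delta/\phi$. Both are at most $(1-\phi/8)\epsilon+\delta/\phi$.

Start with $L=1$ and $\epsilon=1$, and apply the construction $8\lambda/\phi=O(\lambda^2)$ times. The error becomes at most $e^{-\lambda}+8\delta/\phi^2\le\delta_0$. Each application multiplies the horizon by $N_1M=2^{O(\lambda^2)}$ and still uses only two slots.
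\end{proof}

The remaining error is small but accumulates over time. The next lemma removes it, and together with Lemma \ref{l:two} proves Theorem \ref{t:four}.

\begin{lemma}\label{l:surplus}
Suppose an $s$-slot strategy has error $\delta_0$ on horizon $N_0$. Then for every $\Lambda\ge1$ there is an $(s+2)$-slot strategy whose regret on $N$ steps is at most $80n^3\Lambda^2N_0$ with probability at least $1-(N+2n)e^{-\Lambda}$.
\end{lemma}

\begin{proof}
The two extra slots divide time into epochs. The first holds an \emph{anchor} $a$, drawn at the start of the epoch. The second holds a new draw at every step. Let $y_b$ be the larger of their rewards. The epoch ends as soon as $\sum(y_b-r_b(a))\ge\Lambda$, so this sum never exceeds $2\Lambda$.

The conditional mean of $y_b-r_b(a)$ is at least $(r_b(i)-r_b(a))_+/n$ for every $i$. By (F1), except with probability $Ne^{-\Lambda}$, all epochs $E$ and experts $i$ satisfy
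$$\sum_{b\in E}(r_b(i)-y_b)_+\le U:=6n\Lambda .$$
Run the given strategy with epochs as steps and rewards
$$g_E(i)=\min\Big\{1,\frac1U\sum_{b\in E}(r_b(i)-y_b)_+\Big\},$$
restarting it every $N_0$ epochs. If it earns $G_E$ in epoch $E$, the whole pool earns at least $\sum_{b\in E}y_b+UG_E$. On the event above, in every complete epoch,
\begin{equation}\label{e:anchor}
\sum_{b\in E}r_b(i)\le\sum_{b\in E}y_b+Ug_E(i)-\Lambda\,\mathbf 1\{a=i\}.
\end{equation}
The last term is the surplus. It is present because, when $i$ is the anchor, the epoch ends only after the pool has beaten $i$ by $\Lambda$.

Fix $i$, and let $M$ be the number of epochs in complete runs. Given the draws of the extra slots, $M$ is fixed and the runs are independent. By Hoeffding's inequality, except with probability $e^{-\Lambda}$, the sum over these epochs satisfies
$$\sum_E(g_E(i)-G_E)\le\delta_0M+\sqrt{2\Lambda N_0M}\le2\delta_0M+12n^2\Lambda N_0 .$$
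By (F1), except with probability $e^{-\Lambda}$, at least $M/(2n)-\Lambda$ of them have anchor $i$. At most $N_0$ epochs remain, and each costs at most $U$. By \eqref{e:anchor}, the regret against $i$ is at most
$$U\big(2\delta_0M+12n^2\Lambda N_0+N_0\big)-\Lambda\Big(\frac M{2n}-\Lambda\Big).$$
The terms in $M$ cancel, and the rest is at most $80n^3\Lambda^2N_0$. A union bound over $i$ finishes the proof.
\end{proof}

\section{Reaching the Square-Root Rate}\label{s:ladder}

We return to the original game. Running Hedge on blocks of $L'$ rounds imitates the best-of-pool game at a cost of about $\sqrt{L'}$ per block. Long blocks are cheap in this respect, but a poor pool loses more during a long block. A second learner with lifespan $L'$ limits that loss. Repeating the construction gives the recursion
$$W(L)\le H\big(W(L')+L/\sqrt{L'}\big)$$
for the regret $W$, where $H$ is the regret in the best-of-pool game. Balancing the two terms roughly squares the ratio $L/L'$ from each level to the next.

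\begin{lemma}\label{l:ladder}
Suppose a strategy with $s\le n$ slots has error $\delta_0$ on horizon $N_0$. For every integer $d\ge1$ there is a learner with $(s+2)d$ slots whose regret is
$$O\big(n^6N_0^2\log^4(nT)\big)\cdot T^{\frac12+2^{-d}},$$
both in expectation and with probability at least $1-1/T$.
\end{lemma}

Theorem \ref{t:upper} follows from Lemma \ref{l:two} with $s=2$ and $d=\lfloor K/4\rfloor$. The case $K<4$ is trivial.

Let $\Lambda=10\ln(nT)$. Let $H$ be the least power of two with $H\ge80n^3\Lambda^2N_0$, and $x$ the least power of two with $x\ge T^{2^{-d}}$. Pad the table with zeros to a length $L_0<4T$ that is a power of four. Set
$$\rho_u=2Hx^{2^u},\qquad W_u=2H\rho_u\sqrt{L_u},\qquad L_{u+1}=L_u/\rho_u^2,$$
stopping at the first $u$ with $L_u\le\rho_u^2$. The learner is $\A_0$ of Algorithm \ref{a:ladder}.

\begin{algorithm}[t]
\caption{The Learner $\A_u$ with Lifespan $L_u$}\label{a:ladder}
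\begin{algorithmic}[1]
\STATE If $L_u\le\rho_u^2$, follow one drawn expert throughout and skip the remaining lines.
\STATE Start the strategy of Lemma \ref{l:surplus} in $s+2$ slots of its own.
\FOR{each block $b$ of $L_{u+1}$ rounds}
\STATE Let the strategy choose its pool. Start a new copy of $\A_{u+1}$ in the other slots.
\STATE Play a new run of Hedge over this pool and the choices of $\A_{u+1}$.
\STATE Let $Y_b$ and $r_b(i)$ be the total rewards of $\A_{u+1}$ and of expert $i$ in the block. Give the strategy the rewards $g_b(i)=\min\{1,(r_b(i)-Y_b)_+/W_{u+1}\}$ of its experts.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma \ref{l:ladder}]
Since $\prod_{u<d}\rho_u^2\ge4x^{2^d}>L_0$, the recursion stops at some $u\le d-1$. So at most $(s+2)d$ slots are used. At most $8T$ copies of the learners $\A_u$ are started. All applications of Lemma \ref{l:surplus} and (F4) therefore succeed, except with probability $8T(4T+2n+1)e^{-\Lambda}\le1/T$.

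On this event we prove, by downward induction on $u$, that every copy of $\A_u$ has regret at most $W_u$. At the last level the regret is at most $L_u\le\rho_u\sqrt{L_u}\le W_u$.

At any other level, the induction hypothesis gives $r_b(i)\le Y_b+W_{u+1}g_b(i)$. In the same block Hedge earns at least
$$Y_b+W_{u+1}\max_{j\text{ in the pool}}g_b(j)-2\sqrt{\Lambda L_{u+1}} .$$
Summing over blocks and applying Lemma \ref{l:surplus}, the regret is at most $H(W_{u+1}+L_u/\sqrt{L_{u+1}})$. Because $2H\rho_{u+1}=\rho_u^2$, both terms in the parentheses equal $\rho_u\sqrt{L_u}$. The bound is thus $W_u$.

Finally, $W_0=4H^2x\sqrt{L_0}\le16H^2T^{1/2+2^{-d}}$. The failure event adds at most $1$ to the expectation.
\end{proof}

\section{Limits of Small Pools}\label{s:lower}

To notice a small advantage, a learner has to hold an expert for a long time. During that time a larger and briefer advantage may appear elsewhere, and noticing it takes another slot. We prove Theorem \ref{t:lower} by nesting this argument $K+1$ times.

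Arrange $2K+2$ of the experts in pairs $(p,+),(p,-)$ for $p=1,\dots,K+1$. Their rewards are $(1\pm x_t(p))/2$, where the $x_t(p)\in\{-1,1\}$ are independent. All other experts always earn $1/2$. Under the null law $P_0$, every $x_t(p)$ is uniform. An alternative law gives $x_t(p)$ mean $\Delta$ for one pair $p$ and all $t$ in one interval. These tables are sampled before the game, so it suffices to bound the expected regret under one such law.

A \emph{stint} of pair $p$ begins when some slot holds a member of $p$ but no slot has kept a member of $p$ from the previous round. It lasts as long as, between consecutive rounds, at least one slot keeps its member of $p$.

\begin{lemma}\label{l:stint}
Let $T\ge8$. Fix a learner, a pair $p$, an interval $I$ of length $\ell$, and $1\le\ell'\le\ell$. Let $E$ be the event that no stint of $p$ has more than $2\ell'$ rounds in $I$. On some table, the learner's expected regret is at least
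$$\frac{\ell^{3/4}(\ell')^{-1/4}}{160\sqrt{\ln T}}\,\big(P_0(E)-T^{-3}\big).$$
\end{lemma}

\begin{proof}
Let $P$ be the alternative for $p$ and $I$ with
$$\Delta=\frac1{20(\ell\ell')^{1/4}\sqrt{\ln T}} .$$
Give each stint of each pair an independent uniform sign $\sigma$, and each draw an independent uniform sign $\xi$. When a draw lands in a pair, let $\sigma\xi$ determine which member it is, where $\sigma$ belongs to the stint it starts or joins. This produces the correct law of the draws.

Define the \emph{view} to consist of the learner's coins, the pair (if any) and sign $\xi$ of each draw, and the values $y_t=\sigma x_t(p')$ during each stint of each pair $p'$. The learner's observations and actions are functions of the view so far, and $E$ is determined by the view.

Under $P_0$, each new $y_t$ is uniform. Under $P$, the stint signs are independent given the view. By Bayes' rule, the sign of a stint of $p$ has conditional mean $\tanh(hS)$. Here $h=\operatorname{artanh}\Delta\le2\Delta$, and $S$ is the sum of the stint's values $y_t$ seen so far in $I$. Let $m_t$ be this mean for the current stint of $p$, just before round $t$. The likelihood ratio of the view is
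$$\frac{dP}{dP_0}=\prod_t(1+\Delta m_ty_t),$$
where $t$ ranges over the rounds of $I$ in which $p$ is in the pool.

Put $\bar m=10\Delta\sqrt{\ell'\ln T}$. Then $\bar m\le1/2$ and $\Delta\bar m=1/(40\sqrt{\ell\ln T})$. Let $G$ be the event that
\begin{enumerate}
\item[(a)] every sum $S$ with at most $2\ell'$ terms satisfies $|S|\le5\sqrt{\ell'\ln T}$, and
\item[(b)] $\sum_t\Delta m_ty_t\,\mathbf 1\{|m_t|\le\bar m\}\ge-1/2$.
\end{enumerate}
Up to sign, each $S$ is a sum of $x_t(p)$ over an interval. By Hoeffding's inequality and a union bound over intervals, (a) fails under $P_0$ with probability at most $2T^{2-25/4}$. By Azuma's inequality, (b) fails with probability at most $T^{-200}$. Hence $P_0(G)\ge1-T^{-3}$.

On $E\cap G$, the conditional means of all stint signs of $p$ stay in $[-\bar m,\bar m]$, even given the complete view. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the likelihood ratio there is at least $\exp(-1/2-\ell\Delta^2\bar m^2)\ge1/2$. Therefore
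$$P(E\cap G)\ge\tfrac12\big(P_0(E)-T^{-3}\big).$$

Let $s_t=\pm1$ if the learner follows $(p,\pm)$ in round $t$, and $s_t=0$ otherwise. Its expected regret against $(p,+)$ under $P$ is $\frac\Delta2\,\E\sum_{t\in I}(1-s_t)$. Each summand is nonnegative. On $E\cap G$, its conditional mean given the complete view is at least $1-\bar m\ge1/2$. The regret is thus at least $\Delta\ell\,P(E\cap G)/4$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $\ell_0$ and $\rho$ be the largest powers of two not exceeding $T$ and $T^{7^{-K-1}}$, respectively. Define
$$u_0=1,\qquad u_{j+1}=\rho^4u_j^7,\qquad \ell_j=\ell_0/u_j,\qquad f_j=2^{-j}/u_j .$$
For $j\le K+1$ we have $u_j=\rho^{2(7^j-1)/3}\le T^{2/3}$. So the $\ell_j$ are positive integers, each dividing the previous one. For $j\le K$ we also have $f_j\ge T^{-5/3}\ge4T^{-3}$.

We try to construct fixed intervals $I_0\supseteq I_1\supseteq\cdots$ with $|I_j|=\ell_j$ and $P_0(F_j)\ge f_j$. Here $F_j$ is the event that each of the pairs $1,\dots,j$ has a member in the pool in every round of $I_j$. Take $I_0=[1,\ell_0]$.

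Given $I_j$, let $E_j$ be the event of Lemma \ref{l:stint} for the pair $j+1$, the interval $I_j$, and $\ell'=\ell_{j+1}$. Suppose $P_0(E_j)<f_j/2$. Then with probability at least $f_j/2$, the event $F_j$ holds and a stint of pair $j+1$ has more than $2\ell_{j+1}$ rounds in $I_j$. Cut $I_j$ into pieces of length $\ell_{j+1}$. Such a stint covers one of them. Some fixed piece $I_{j+1}$ therefore has
$$P_0(F_{j+1})\ge\frac{f_j}2\cdot\frac{\ell_{j+1}}{\ell_j}=f_{j+1}.$$

The event $F_{K+1}$ is impossible with $K$ slots. So the construction stops at some $j\le K$ with $P_0(E_j)\ge f_j/2$. Lemma \ref{l:stint} then gives regret at least
$$\frac{f_j\,\ell_j^{3/4}\ell_{j+1}^{-1/4}}{640\sqrt{\ln T}}=\frac{2^{-j}\rho\sqrt{\ell_0}}{640\sqrt{\ln T}}\ge\frac{T^{\frac12+7^{-K-1}}}{2000\cdot2^K\sqrt{\ln T}} .$$
\end{proof}

\section{Polynomial Dependence on the Number of Experts}\label{s:poly}

The quasi-polynomial factor in Theorem \ref{t:upper} comes entirely from the horizon in Lemma \ref{l:two}. A few more slots per level shorten that horizon.

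\begin{theorem}\label{t:poly}
Let $1\le k\le\lceil\log(2n)\rceil$ be an integer, and let $m$ be the least integer with $(k+1)^m\ge\log(2n)$. For $T\ge4$, a pool of $O(k^5m^2\log\log T)$ experts gives expected regret $n^{O(m)}\sqrt T\log^4T$.
\end{theorem}

Taking $k=\lceil(\log 2n)^{\gamma/5}\rceil$ gives the entry in Table \ref{tab}. The pool is then sublogarithmic even when $T$ is polynomial in $n$. Taking $k=1$ gives a pool of size $O((\log\log 2n)^2\log\log T)$, with the factor $n^{O(\log\log 2n)}$ in the regret.

The proof is in the appendix. It combines a strategy that collects a fraction $\Omega(1/k^2)$ of the best reward with one that suffers a constant multiple of the best loss. The second uses another doubly exponential schedule, this time for its eviction thresholds.

\section{Conclusion}

Doubly exponential lifespans determine how many experts a pool learner must keep. Four experts per scale are enough, and with too few slots for all the scales the regret exponent stays above $1/2$. The resulting exponent is $\frac12+2^{-\Theta(K)}$, and the pool size needed for the square-root rate is $\Theta(\log\log T)$.

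The lower bound counts experts and relies on their indices being hidden. It is not a bound on the bits used by an algorithm that addresses experts by name. Within our model, we have not determined the constant in $2^{-\Theta(K)}$, or whether $O(\log\log T)$ slots allow regret $\tilde O(\sqrt{nT})$.

\begin{thebibliography}{99}
\bibitem{acns} A. Aamand, J. Y. Chen, H. L. Nguyen and S. Silwal. Improved space bounds for learning with experts. arXiv:2303.01453, 2023.
\bibitem{exp3} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{hints} A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala. Online learning and bandits with queried hints. \emph{ITCS}, 2023.
\bibitem{bgwwz} V. Braverman, S. Garg, C. Wang, D. P. Woodruff and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.
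\bibitem{cds} N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. \emph{NIPS}, 2013.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{dr} A. Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Trans. Comput. Theory}, 2013.
\bibitem{fkt} U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: competing with stateful policies. \emph{FOCS}, 2014.
\bibitem{hs} E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. \emph{ICML}, 2009.
\bibitem{lpsy} D. Liau, E. Price, Z. Song and G. Yang. Stochastic multi-armed bandits in constant space. \emph{AISTATS}, 2018.
\bibitem{lh} Z. Lu and E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646, 2022.
\bibitem{pr} B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. \emph{FOCS}, 2023. arXiv:2303.01673.
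\bibitem{pz} B. Peng and F. Zhang. Online prediction in sub-linear space. \emph{SODA}, 2023.
\bibitem{prcs} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. \emph{Ann. Statist.}, 2016.
\bibitem{swxz} V. Srinivas, D. P. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. \emph{STOC}, 2022.
\bibitem{xz} X. Xu and Q. Zhao. Memory-constrained no-regret learning in adversarial bandits. arXiv:2002.11804, 2020.
\bibitem{subs} A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{t:poly}}

For $n$ below any absolute constant, Theorem \ref{t:upper} applies, so assume $n$ is large. By Lemma \ref{l:ladder} with $d=\lceil\log\log T\rceil$, it suffices to find a strategy with $O(k^5m^2)$ slots and error $\delta_0$ on a horizon $n^{O(m)}$. We write $r_I(i)$ and $G_I$ for the total rewards of expert $i$ and of a strategy on an interval $I$. We omit $I$ when it is the whole horizon.

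\begin{lemma}\label{l:ranks}
For every $\beta\ge2$ there is a $(k+1)$-slot strategy such that, on $N$ steps and for each $i$, with probability at least $1-e^{-n}$,
$$r(i)\le(k+1)^2\beta G+\beta^{-k}N+n^2 .$$
\end{lemma}

\begin{proof}
Open a trial with a new draw at every step. Let $v_a$ be a trial's total reward at age $a$. Its \emph{rank} is the least $j\in\{1,\dots,k\}$ such that $v_a\ge\beta^{-j}a$ at every age so far, or $k+1$ if there is no such $j$. Ranks never decrease. After each step, scan the trials from oldest to youngest. Close a trial if its rank is $k+1$, or is at least the rank of an older trial left open. At most $k$ trials stay open, so $k+1$ slots suffice.

A trial closed at age $a$ with rank $j$ has $v_a\le\beta^{1-j}a$. This is immediate if $j=1$ or $a=1$. Otherwise the trial survived the previous scan. Older ranks cannot have decreased since then, so its own rank has just increased, and the threshold $\beta^{1-j}$ has just failed.

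Let $\pi_b$ be the sum of $\beta^{-\mathrm{rank}}$ over the trials open after step $b$. If a trial is last open with rank $j$ at age $a$, its total contribution with that rank is at most $\beta^{-j}a\le v_a$. The rewards of all trials sum to at most $(k+1)G$. Hence $\sum_b\pi_b\le k(k+1)G$.

Consider the trial that would open at step $s$ if $i$ were drawn. Its fate depends only on the table and the earlier draws. Call $s$ safe if it would never be closed. Otherwise let $J_s$ be its lifetime and $j$ its final rank. Either $j=k+1$, or an older trial has rank at most $j$ throughout $J_s$, whatever is actually drawn at $s$ and later. In both cases
$$r_{J_s}(i)\le\sum_{b\in J_s}(\beta\pi_b+\beta^{-k}).$$
By (F2), the unsafe steps contribute at most $k(k+1)\beta G+\beta^{-k}N$ to $r(i)$. Once $i$ is drawn at a safe step it stays in the pool, and earns at most $G$ from then on. By (F3), at most $n^2$ safe steps come before that, except with probability $e^{-n}$.
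\end{proof}

Call a strategy a \emph{$(c,\tau)$-collector} on a run if $r_I(i)\le c(G_I+\tau)$ for all intervals $I$ and experts $i$.

\begin{lemma}\label{l:collector}
There is a strategy with $s_1=1+m(k+1)$ slots that, on $N$ steps, is a $(c,\tau)$-collector with $c=200(k+1)^2$ and $\tau=n^{O(m)}$, except with probability $(m+1)nNe^{-n}$.
\end{lemma}

\begin{proof}
By (F1), applied from each starting step, one new draw per step is a $(2n,n)$-collector. We improve it $m$ times.

Given a $(c,\tau)$-collector with $c>1$ and $\tau\ge1$, keep it running, and end an epoch whenever it has earned $\tau$ since the last one. It earns at most $2\tau$ in an epoch, so every expert earns at most $3c\tau$. Let $\beta=\lceil c^{1/(k+1)}\rceil$. In $k+1$ new slots, run Lemma \ref{l:ranks} with epochs $E$ as steps and rewards $\min\{1,r_E(i)/(3c\tau)\}$. Restart it every $N'=\beta^kn^2$ epochs.

On a complete run $I$, the combined pool earns $G_I\ge\tau N'$. Since $c\beta^{-k}\le\beta$,
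$$r_I(i)\le(k+1)^2\beta G_I+6c\tau\beta^{-k}N'\le\big((k+1)^2+6\big)\beta G_I\le5(k+1)^2c^{1/(k+1)}G_I .$$
Any interval consists of complete runs and at most two partial ones. The combined pool is therefore a collector with
$$c'=5(k+1)^2c^{1/(k+1)},\qquad\tau'=6c\tau N',$$
and the failure probability grows by at most $nNe^{-n}$.

Because $100(k+1)^2\le20^{k+1}$, induction gives $c\le100(k+1)^2(2n)^{(k+1)^{-j}}$ after $j$ improvements. For $j=m$ this is at most $200(k+1)^2$. Since $\beta^k\le2^kc$, each improvement multiplies $\tau$ by $n^{O(1)}$.
\end{proof}

\begin{lemma}\label{l:loss}
Let $z_e(i)\in[0,1]$ be losses on $N$ steps, and let a pool pay the smallest loss among its members. There is an $h$-slot rule whose total loss $D$ satisfies, for each $i$ and with probability at least $1-he^{-n}$,
$$D\le8\big(M+2^{-2^h}N+n^2\big),\qquad\text{where } M=\sum_ez_e(i).$$
\end{lemma}

\begin{proof}
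Let $\theta_j=\frac12\cdot2^{-2^{h-j}}$, so that $\theta_{j-1}=2\theta_j^2$ and $\theta_h=1/4$. Let $d^j_e$ be the smallest loss in slots $1,\dots,j$, with $d^0_e=1$, and put $D_j=\sum_ed^j_e$. Replace the occupant of slot $j$ by a new draw as soon as its total loss exceeds $1+\theta_j\sum d_e^{j-1}$, both sums being over its tenure so far. Its loss in a tenure is then at most $2+\theta_j\sum d_e^{j-1}$.

Condition on the slots below $j$. Call a step safe if $i$, drawn into slot $j$ at that step, would never be replaced. By (F2), cover the unsafe steps by disjoint intervals $J$ with $z_J(i)>1+\theta_jd_J^{j-1}$. We bound the contribution of each tenure to $D_j$ according to where it lies.
\begin{itemize}
\item The tenures contained in a given $J$ contribute at most $d^{j-1}_J$ in total.
\item For each $J$, at most one tenure starts in $J$ and ends after it.
\item The other tenures start at safe steps. By (F3) there are at most $n^2$ of them, except with probability $e^{-n}$.
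\end{itemize}
Using the per-tenure bound for the last two kinds, and $\theta_j\le1/2$,
$$D_j\le\theta_jD_{j-1}+\sum_J(d_J^{j-1}+2)+2n^2\le\theta_jD_{j-1}+\frac{M+n^2}{\theta_j}.$$
Put $M'=M+2^{-2^h}N+n^2$. Then $D_0=N\le2M'/\theta_0$, and induction gives $D_j\le2M'/\theta_j$ for all $j$.
\end{proof}

We now assemble the strategy. Take $c,\tau,s_1$ from Lemma \ref{l:collector}, and set
$$\eta=\delta_0/3,\qquad h=\lceil\log\log(1/\eta)\rceil,\qquad q=\lceil c\ln(9c)\rceil .$$
Use $N=\lceil(n^2+c\tau)/\eta\rceil$ periods of $\lceil\tau/\eta\rceil$ steps each. The horizon is $n^{O(m)}$. Write $\bar r_e(a)$ for the average reward of expert $a$ in period $e$.

\paragraph{Testing an expert.}
The \emph{test} of $a$ in period $e$ is a new run of the collector on the rewards $(r_b(\cdot)-r_b(a))_+$. Let $z_e(a)$ be its average reward. All tests share their randomness: at each step there is one independent draw for each of the collector's $m+1$ components, used by whichever tests need it. This defines $z_e(a)$ for every $a$, although only the tests of held experts are carried out. We condition on these draws.

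Holding $a$ together with its test takes $s_1+1$ slots and earns, on average over the period,
$$w_e(a)=\bar r_e(a)+z_e(a)\in[0,1].$$
The collector guarantee gives, for all $i$ and $a$,
\begin{equation}\label{e:test}
\bar r_e(i)-\bar r_e(a)\le c\,(z_e(a)+\eta).
\end{equation}

\paragraph{Choosing which experts to test.}
With periods as steps, run Lemma \ref{l:loss} on the losses $z_e$, and let $Y^0_e$ be the largest $w_e$ in its pool. For $p=1,\dots,q$, run a further collector on the rewards $(w_e(\cdot)-Y^{p-1}_e)_+$, and let $Y^p_e$ be $Y^{p-1}_e$ plus its reward in period $e$. Every expert held by one of these $q+1$ subroutines is tested. The whole pool thus earns at least $Y^q_e$ on average in period $e$. Since $h=O(s_1)$, it uses $(h+qs_1)(s_1+1)=O(k^5m^2)$ slots.

\paragraph{Bounding the error.}
All the guarantees above hold together except with probability $n^{O(m)}e^{-n}$. This is at most $\eta$ for large $n$, since $m=O(\log\log n)$. Assume they hold, and fix $i$. Put $M=\sum_ez_e(i)$ and $\Gamma_p=\sum_e(w_e(i)-Y_e^p)$. Apply \eqref{e:test} in each period to the expert with the smallest $z_e$ in the pool of Lemma \ref{l:loss}. This gives
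$$\Gamma_0\le M+c(D+\eta N)\le9c\,(M+\eta N+n^2).$$
The $p$-th collector earns $\Gamma_{p-1}-\Gamma_p$, while expert $i$ earns at least $\Gamma_{p-1}$ in its game. So $\Gamma_p\le(1-1/c)\Gamma_{p-1}+\tau$, and by the choice of $q$,
$$\Gamma_q\le M+\eta N+n^2+c\tau\le M+2\eta N.$$
Therefore $\sum_e(\bar r_e(i)-Y_e^q)=\Gamma_q-M\le2\eta N$. Including the failure event, the error is at most $3\eta=\delta_0$. \qed

\end{document}
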